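# Optimization on a Grid with Noisy Measurements Under a Single Middle Point Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the minimization of a bounded loss on a $p$-dimensional rectangular integer grid from unbiased measurements of bounded variance. The only structural assumption concerns one minimizer $\theta^*$. Whenever the middle point between $\theta^*$ and a grid point is again a grid point, its excess loss is at most $\kappa$ times that of the original point, where $\kappa<1$ is known. This holds for convex functions restricted to the grid and for Miller's discretely convex functions. It also holds for some losses with local minima throughout the grid. We give an algorithm that, in every fixed dimension and at any fixed confidence level, finds an $\varepsilon$-optimal point from $\varepsilon^{-2-o(1)}$ measurements, uniformly in the size of the grid. The exponent 2 is optimal and does not depend on $p$. The bound counts measurements, not computation, and grows exponentially with $p$, as any bound for this class must.

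**Keywords—** Stochastic optimization; discrete optimization; noisy measurements; star-convexity; entropy.

## I. Introduction

Many systems are tuned through integer parameters and can be evaluated only by simulation or experiment. The loss is then available only at grid points, and only with noise. Some structure is needed to avoid exhaustive search. This paper asks how little is enough.

Wang and Spall [1] adapted simultaneous perturbation stochastic approximation [2] to this setting. Their algorithm, DSPSA, converges when a mean difference vector satisfies an inner product inequality, called condition (v) in [1]; see also [3]. That condition relates each point only to the minimizer. It does not, however, cover all functions that are discretely convex in the sense of Miller [4], a class that contains the other standard discrete convex classes [5].

Most other guarantees use convexity between arbitrary points. Noisy $L^\natural$-convex and multimodular problems are treated in [6]–[8]. With exact values in fixed dimension, the number of evaluations can be logarithmic in the grid size for integrally convex functions [9] and for general convex functions [10]; see also [11].

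On continuous domains, Lee and Valiant [12] minimize star-convex functions, which satisfy the convexity inequality only toward the minimizer. Their method evaluates at real points and uses that inequality for very short moves, which a grid does not allow. Methods based on smoothness near the minimizer [13], [14] have guarantees of order $\varepsilon^{-2-d}$, up to logarithms, where the near-optimality dimension $d$ can grow with $p$.

We show that a single inequality toward the minimizer, at a single ratio, already gives the exponent 2. The inequality is required only where the resulting point lies on the grid. We are not aware of an earlier guarantee with a dimension-free exponent under this assumption. We do not claim the best bounds for the convex special cases.

Three ideas come from elsewhere. Bubeck, Eldan and Lee [15] explore convex losses with the stationary law of repeated moves toward random candidates. Working in one residue class to keep averages integral is a device from integer programming [16]. The identification of an entropy increment with the information in one step of a random walk is classical [17]. Here we use periodic moves, which stay on the grid, and choose the period so that one set of measurements tests many candidates.

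Section II states the assumption and the algorithm. Section III proves the main theorem and its consequences. Section IV compares the result with local and random search on an example, and Section V concludes.

## II. Problem Formulation

Let $X=\prod_{i=1}^p\{0,\dots,N_i-1\}$ and $N=\max_iN_i$, and let the loss be $L:X\to[0,H]$. Logarithms are natural, and congruences between vectors are componentwise.

Fix an integer $q\ge2$. For $x,w\in X$ with $w\equiv x \pmod q$, put
$$\Phi_x(w)=x+(w-x)/q\in X .$$
For $q=2$ this is the middle point. Our assumption is that some unknown $\theta^*\in X$ satisfies
$$L(\Phi_{\theta^*}(w))\le\kappa L(w)+(1-\kappa)L(\theta^*)+\xi\quad\text{for all } w\in X,\ w\equiv\theta^* \!\!\pmod q, \tag{1}$$
where $0<\kappa<1$ and $\xi\ge0$. In the main case, $q=2$, $\xi=0$, and $\theta^*$ is a minimizer.

### A. Motivation: Two Candidates

Consider the main case, and let $x\equiv x'\pmod 3$ be two candidates for $\theta^*$. The points $u=(2x+x')/3$ and $u'=(x+2x')/3$ are on the grid, with $u=\Phi_x(u')$ and $u'=\Phi_{x'}(u)$. The loss cannot fall on both steps of this cycle. If $L(u)\ge L(u')$, then either $x\ne\theta^*$ or $u'$ is already optimal.

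This test removes only one candidate. On a longer cycle built from random candidates, each point is a weighted average of many of them and may reveal little about any single one. The distributions needed to test different candidates then overlap, so they can share measurements.

### B. Basic Algorithm

The inputs are $X,q,\kappa,H$, a noise variance bound $\sigma^2$, an accuracy $\varepsilon\in(0,H]$ and a failure probability $\delta\in(0,1)$. Put
$$\ell=3+\log\min\{N,H/\varepsilon\},\qquad k=1+\lceil\log_{4/3}(H/\varepsilon)\rceil,\qquad\delta'=\delta/k .$$

The outer loop starts with $[b_-,b_+]=[0,H]$ and an arbitrary $\hat\theta\in X$. While $b_+-b_->\varepsilon$, it calls the procedure $\mathrm{Search}(b,\omega)$ with
$$b=(b_-+b_+)/2,\qquad\omega=(b_+-b_-)/4 .$$
If the procedure returns a point, that point becomes $\hat\theta$ and $b_+$ becomes $b+\omega$. Otherwise $b_-$ becomes $b$. The output is the final $\hat\theta$.

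**Thresholds.** Within $\mathrm{Search}(b,\omega)$, let
$$\rho=\frac{1+\kappa}{2},\qquad \chi=\frac{1-\kappa}{8},\qquad e_t=\rho^tH,\qquad \tau_t=b+e_t,\qquad \eta_t=\chi e_t .$$
Let $n\ge1$ be the least integer with $e_n\le\omega/2$.

**Labels and candidates.** For an integer $Q$, the $Q$-cell of $x\in X$ is specified by $x \bmod q^n$ and the bin numbers $\lfloor Qx_i/N_i\rfloor$, $i=1,\dots,p$. The *label* $[x]$ is the cell for $Q=q^n$. The initial candidate set $\Theta_0$ contains one point from each nonempty cell for $Q=32npq^n$. If $D$ is the logarithm of the number of labels that occur, then
$$D\le p\min\{\log N,\ 2n\log q\}. \tag{2}$$

**Constants.** With $r_m=1+q+\dots+q^{m-1}$, set
$$M=\lceil\ell^{1/4}\rceil,\qquad R=r_1r_2\cdots r_M,$$
$$A=\frac{4D}{\log(M+1)}+4M\bigl(p\log(3q)+1\bigr),\qquad K=7^p\exp(A),$$
$$J=\lfloor 8nKR^p\log|\Theta_0|\rfloor+1,\qquad s=\lceil512n^2K^2\log(8nJ/\delta')\rceil .$$

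The procedure repeats the following round. It returns nothing if no candidate remains or if $J$ rounds pass without returning a point.

*Step 1 (choose a period).* Let $\mathcal C$ be a largest set of remaining candidates that are mutually congruent modulo $R$. Let $x_1,x_2,\dots$ be independent and uniform on $\mathcal C$. For $m\le M$, the average
$$c^{(m)}=r_m^{-1}\sum_{i=1}^m q^{i-1}x_i$$
belongs to $X$, because $r_m$ divides $R$. Let $h_m$ be the Shannon entropy of $[c^{(m)}]$, with $h_0=0$. Choose $m\in\{1,\dots,M\}$ to minimize $m(h_m-h_{m-1})$.

*Step 2 (form the distributions).* Keep $x_1,\dots,x_m$ and extend them periodically to all integer indices. Define
$$c_t=r_m^{-1}\sum_{i=0}^{m-1}q^{m-1-i}x_{t-i}\in X .$$
Given this cycle, let $w_0$ be uniform on $\{w\in X:w\equiv c_0 \pmod{q^n}\}$, and put
$$w_t=c_t+q^{-t}(w_0-c_0),\qquad 0\le t\le n .$$
These points are integral. Since $qc_t-c_{t-1}=(q-1)x_t$, they satisfy
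$$w_{t-1}\equiv x_t \!\!\pmod q,\qquad w_t=\Phi_{x_t}(w_{t-1})\in X. \tag{3}$$

For discrete random variables $U,V$, write
$$\iota(U,V)=\log\frac{P_{UV}(U,V)}{P_U(U)P_V(V)} .$$
Let $G$ be the event that $\iota(x_t,[c_t])\le A$ and $\iota(x_{t+1},[c_t])\le A$ for all $t$. For $x\in\mathcal C$, define the arrival and departure measures
$$a_{t,x}(z)=P(G,\ w_t=z\mid x_t=x),\qquad 1\le t\le n,$$
$$d_{t,x}(z)=P(G,\ w_t=z\mid x_{t+1}=x),\qquad 1\le t<n,$$
and put $d_{n,x}=0$.

For a label $\lambda$, let $B_t(\lambda)$ consist of all $z\in X$ for which some $c\in X$ has
$$[c]=\lambda,\qquad z\equiv c\!\!\pmod{q^{n-t}},\qquad |z_i-c_i|\le N_i/q^t\ \text{ for every coordinate } i .$$
Let $\mu_t$ be the law of a uniform point of the random set $B_t([c_t])$. Steps 1 and 2 take no measurements.

*Step 3 (measure).* For $t=1,\dots,n$, draw $u_{t,1},\dots,u_{t,s}$ independently from $\mu_t$. Estimate each $L(u_{t,j})$ to within $\eta_t$, with failure probability at most $\delta'/(2Jns)$, by a median of means. Set $Z_{t,j}=1$ if the estimate exceeds $\tau_t$, and $Z_{t,j}=0$ otherwise. If some $Z_{n,j}=0$, return $u_{n,j}$.

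*Step 4 (eliminate).* Delete every $x\in\mathcal C$ whose score
$$S(x)=\sum_{t=1}^n\frac1s\sum_{j=1}^s\frac{a_{t,x}(u_{t,j})-d_{t,x}(u_{t,j})}{\mu_t(u_{t,j})}\,Z_{t,j}$$
exceeds $1/8$.

## III. Convergence Properties

**Theorem 1.** Assume that

(i) $0\le L\le H$ on $X$;

(ii) given the past and the point being measured, each measurement error has mean zero and variance at most $\sigma^2$;

(iii) some $\theta^*\in X$ satisfies (1) with $\xi\le(1-\kappa)\varepsilon/32$.

Then $L(\hat\theta)\le L(\theta^*)+\varepsilon$ with probability at least $1-\delta$. The number of measurements is always at most
$$\exp\!\Bigl(\frac{Cp\,\ell}{\log \ell}\Bigr)\Bigl(1+\frac{\sigma^2}{\varepsilon^2}\Bigr)\log^6\frac{2H}{\varepsilon}\,\log^2\frac2\delta, \tag{4}$$
where $\ell=3+\log\min\{N,H/\varepsilon\}$ and $C$ depends only on $q$ and $\kappa$.

**Proof.** Parts 1–5 concern one call to Search. Parts 1 and 2 do not involve the loss.

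*1) The event $G$ has probability at least $1/2$.*

We first show that the mutual informations satisfy
$$I(x_m;[c^{(m)}]),\ \ I(x_1;[c^{(m)}])\ \le\ h_m-h_{m-1}+p\log(3q). \tag{5}$$
For $m=1$, both are at most $h_1$. For $m\ge2$, write $c=c^{(m)}$ and remove either end term:
$$c'=\frac{r_mc-q^{m-1}x_m}{r_{m-1}},\qquad c''=\frac{r_mc-x_1}{q\,r_{m-1}} .$$
Both have the law of $c^{(m-1)}$. Also, $c'$ is independent of $x_m$, and $c''$ is independent of $x_1$. Note that $r_m=qr_{m-1}+1$ and that $r_{m-1}$ is coprime to $q$.

Given $[c]$ and $x_m$, the residue of $c'$ modulo $q^n$ is determined. Since $r_m/r_{m-1}\le q+1$, each coordinate of $c'$ lies in one of at most $q+2$ bins.

Given $[c]$ and $x_1$, the residue of $c''$ modulo $q^{n-1}$ is determined. Since $r_m/(qr_{m-1})\le3/2$, each coordinate of $c''$ lies in one of at most three bins.

In either case at most $(3q)^p$ labels are possible. Writing $\mathsf H$ for entropy, we obtain
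$$h_{m-1}=\mathsf H([c']\mid x_m)\le \mathsf H([c]\mid x_m)+p\log(3q),$$
and likewise with $c''$ and $x_1$. This proves (5).

The increments $h_j-h_{j-1}$, $j\le M$, sum to $h_M\le D$, while $\sum_{j\le M}1/j\ge\log(M+1)$. The chosen period therefore satisfies
$$m(h_m-h_{m-1})\le D/\log(M+1).$$
By the definition of $A$, each mutual information $I$ in (5) has $I+1\le A/(4m)$.

The corresponding variable $\iota$ has $E\iota=I$ and $E\max\{-\iota,0\}\le E\exp(-\iota)\le1$. Markov's inequality gives
$$P(\iota>A)\le(I+1)/A\le1/(4m).$$
By periodicity, $(x_t,[c_t])$ has the law of $(x_m,[c^{(m)}])$, and $(x_{t+1},[c_t])$ has the law of $(x_1,[c^{(m)}])$. The definition of $G$ involves at most $2m$ distinct conditions, however large $n$ is. Hence
$$P(G)\ge1/2. \tag{6}$$

*2) One sampling distribution serves all candidates.*

We claim that
$$a_{t,x}\le K\mu_t,\qquad d_{t,x}\le K\mu_t\qquad\text{for all } x\in\mathcal C,\ 1\le t\le n. \tag{7}$$

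Put $V_i=\max\{1,\lfloor N_i/q^n\rfloor\}$, so that $V_i\ge N_i/(2q^n)$, and let $V=\prod_iV_i$. Given the cycle, $w_t$ is uniform on a product of arithmetic progressions with step $q^{n-t}$. The $i$th progression has at least $V_i$ terms, and the product lies in $B_t([c_t])$.

In coordinate $i$, the set $B_t(\lambda)$ lies in one residue class modulo $q^{n-t}$ and in an interval of length at most $N_i/q^n+2N_i/q^t\le3N_i/q^t$. That coordinate thus takes at most $3N_i/q^n+1\le7V_i$ values. It follows that $|B_t(\lambda)|\le7^pV$.

The event $G$ depends only on the cycle, and its definition gives
$$P(G,\ [c_t]=\lambda\mid x_t=x)\le \exp(A)\,P([c_t]=\lambda).$$
Consequently,
$$a_{t,x}(z)\le \exp(A)\sum_\lambda P([c_t]=\lambda)\,\frac{\mathbf 1\{z\in B_t(\lambda)\}}{V}\le K\mu_t(z).$$
The same argument with $x_{t+1}$ bounds $d_{t,x}$.

*3) Accuracy of the estimates.*

By (ii) and Chebyshev's inequality, the mean of $1+\lceil4\sigma^2/\eta^2\rceil$ measurements at one point errs by more than $\eta$ with conditional probability at most $1/4$. By the Azuma–Hoeffding inequality, the median of $g$ successive such means errs by more than $\eta$ with probability at most $\exp(-g/8)$. Step 3 can therefore be implemented as stated.

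With probability at least $1-\delta'/2$, all estimates in the call are accurate. In that case
$$f_t^+(u_{t,j})\le Z_{t,j}\le f_t^-(u_{t,j}),\qquad\text{where } f_t^\pm(z)=\mathbf 1\{L(z)>\tau_t\pm\eta_t\}. \tag{8}$$
Any returned point then has loss at most $\tau_n+\eta_n\le b+\omega$.

Let $\theta^\circ\in\Theta_0$ represent the fine cell that contains $\theta^*$, and put $\gamma_t(z)=P(G,\ w_t=z)$. In each round, consider the following sample averages:

- the average of $\gamma_n/\mu_n$ over $u_{n,1},\dots,u_{n,s}$;
- if $\theta^\circ\in\mathcal C$, the averages over $u_{t,1},\dots,u_{t,s}$ of $a_{t,\theta^\circ}f_t^-/\mu_t$ for $t\le n$, and of $d_{t,\theta^\circ}f_t^+/\mu_t$ for $t<n$.

There are at most $2n$ averages. Given the earlier rounds, each consists of independent terms, which lie in $[0,K]$ by (7). By Hoeffding's inequality, each differs from its expectation by more than $1/(32n)$ with probability at most $2\exp(-s/(512n^2K^2))$. Over all $J$ rounds these probabilities total at most $\delta'/2$.

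From now on, suppose that all estimates and all these averages are accurate. This has probability at least $1-\delta'$.

*4) If $L(\theta^*)\le b$, then $\theta^\circ$ is never deleted.*

Since $\omega>\varepsilon/4$ and $e_{t-1}>\omega/2$ for $t\le n$, assumption (iii) gives $\xi\le2\chi e_{t-1}$. Also,
$$\rho(1-\chi)-\kappa(1+\chi)=4\chi-\chi(\rho+\kappa)\ge2\chi .$$
Suppose that $w\equiv\theta^*\pmod q$ and $L(w)\le\tau_{t-1}+\eta_{t-1}$. Then (1) yields
$$L(\Phi_{\theta^*}(w))\le b+\kappa(1+\chi)e_{t-1}+\xi\le b+\rho(1-\chi)e_{t-1}=\tau_t-\eta_t .$$
Thus, for every $w\equiv\theta^*\pmod q$,
$$f_t^-(\Phi_{\theta^*}(w))\le f_{t-1}^+(w). \tag{9}$$

Now suppose that $\theta^\circ\in\mathcal C$, and fix a cycle with $x_t=\theta^\circ$. By (3), $w_{t-1}\equiv\theta^*\pmod q$ and
$$\Phi_{\theta^*}(w_{t-1})=w_t+v,\qquad v=(q-1)(\theta^*-\theta^\circ)/q .$$
Each $v_i$ is a multiple of $q^{n-1}$, hence of the progression step $q^{n-t}$, and $|v_i|\le N_i/(32npq^n)$. The total variation distance between the laws of $w_t$ and $w_t+v$ is therefore at most
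$$\sum_i|v_i|/V_i\le1/(16n).$$
Combining this with (9) and averaging over the cycles in $G$ gives
$$E\bigl[\mathbf 1_G\,\bigl(f_t^-(w_t)-f_{t-1}^+(w_{t-1})\bigr)\bigm|x_t=\theta^\circ\bigr]\le\frac1{16n}.$$

We have $f_0^+=0$, because $\tau_0\ge H$. Summing over $t$,
$$\sum_{t=1}^n\sum_z\bigl(a_{t,\theta^\circ}(z)f_t^-(z)-d_{t,\theta^\circ}(z)f_t^+(z)\bigr)\le\frac1{16}.$$
By (8) and the accuracy of the averages,
$$S(\theta^\circ)\le\frac1{16}+\frac{2n}{32n}=\frac18 .$$

*5) A round that returns no point deletes many candidates.*

Both $x_t$ and $x_{t+1}$ are uniform on $\mathcal C$. For $t<n$, the averages of $a_{t,x}$ and of $d_{t,x}$ over $x\in\mathcal C$ therefore both equal $\gamma_t$. These terms cancel exactly in the average score, whatever the measurements were.

If no point is returned, every $Z_{n,j}$ equals 1. By (6),
$$\frac1{|\mathcal C|}\sum_{x\in\mathcal C}S(x)=\frac1s\sum_{j=1}^s\frac{\gamma_n(u_{n,j})}{\mu_n(u_{n,j})}\ge P(G)-\frac1{32n}\ge\frac14 .$$
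Every score is at most $nK$ by (7). Hence at least a fraction $1/(8nK)$ of $\mathcal C$ has score above $1/8$. The set $\mathcal C$ itself holds at least a fraction $R^{-p}$ of the remaining candidates.

After $J$ such rounds, the number of candidates would be at most
$$|\Theta_0|\exp\bigl(-J/(8nKR^p)\bigr)<1 .$$
If $L(\theta^*)\le b$, this contradicts part 4, so Search returns a point.

*6) The outer loop and the number of measurements.*

Each call shrinks $b_+-b_-$ to at most $3/4$ of its value, so there are at most $k$ calls. With probability at least $1-\delta$, all of them are accurate in the sense of part 3. The loop then preserves the inequalities
$$b_-\le L(\theta^*),\qquad L(\hat\theta)\le b_+ .$$
At termination they give $L(\hat\theta)\le L(\theta^*)+\varepsilon$.

In the rest of the proof, implied constants depend only on $q$ and $\kappa$. By (2), $D=O(p\ell)$. Similarly, $\log|\Theta_0|=O(p^2\ell)$. Since $R\le q^{M^2}$, $M^2\le4\sqrt\ell$ and $\log(M+1)\ge\frac14\log\ell$, we have
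$$\log K+p\log R=O(p\ell/\log\ell).$$

Both $k$ and $n$ are $O(\log(2H/\varepsilon))$, and every $\eta_t$ is at least a constant times $\varepsilon$. A call estimates at most $Jns$ points, each with
$$O\bigl((1+\sigma^2/\varepsilon^2)\log(2Jns/\delta')\bigr)$$
measurements. The total is
$$O\Bigl(k\,n^4K^3R^p\,p^2\ell\,\Bigl(1+\frac{\sigma^2}{\varepsilon^2}\Bigr)\log^2\frac{2Jns}{\delta'}\Bigr),$$
which is bounded by (4). Q.E.D.

**Comment 1:** For fixed $p,q,\kappa,H,\sigma$ and $\delta$, the bound (4) is
$$\varepsilon^{-2-O(1/\log\log(1/\varepsilon))},$$
whatever the size of the grid. The first factor of (4) is also at most $N^{O(p/\log\log N)}$, whatever the accuracy. For example, suppose that $p,q,\kappa,\sigma$ and $\delta$ are fixed, and that an integer-valued loss with range polynomial in $N$ satisfies (1) at a minimizer with $\xi=0$. Then it can be minimized exactly from $N^{o(1)}$ noisy measurements.

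**Comment 2:** The factor $\varepsilon^{-2}$ and exponential growth in $p$ are necessary. On $\{0,\dots,q-1\}^p$, every loss satisfies (1) at its minimizer, so the problem is selection among $q^p$ unrelated alternatives. With zero-one measurements and small $\varepsilon$ and $\delta$, this takes $\Omega(q^p\varepsilon^{-2}\log(1/\delta))$ measurements in the worst case [18].

The restriction $\kappa<1$ is also necessary. The loss $H\mathbf 1\{\theta\ne\theta^*\}$ satisfies (1) with $\kappa=1$, and locating $\theta^*$ takes $\Omega(|X|)$ measurements.

The first corollary identifies familiar losses that satisfy (1).

**Corollary 1.** Let $\theta^*$ minimize $L$ on $X$.

(a) Condition (1) holds with $q=2$, $\kappa=1/2$ and $\xi=0$ if $L$ is the restriction of a convex function, the restriction of a function that is star-convex about $\theta^*$, or discretely convex in Miller's sense.

(b) Let $L_0$ be as in (a), with minimizer $\theta^*$ and $L_0(\theta^*)=0$. If $L_0\le L-L(\theta^*)\le cL_0$ on $X$ for some $c\ge1$, then (1) holds with $\xi=0$, any power of two $q>c$, and $\kappa=c/q$.

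**Proof.** The first two cases of (a) are the defining inequalities at ratio $1/2$. Miller's definition bounds the least loss among the integer points at maximum-norm distance less than 1 from a convex combination. When the middle point is integral, it is the only such point.

For (b), applying (a) $\log_2q$ times gives $L_0(\Phi_{\theta^*}(w))\le L_0(w)/q$. Hence
$$L(\Phi_{\theta^*}(w))-L(\theta^*)\le\frac cq\,L_0(w)\le\frac cq\bigl(L(w)-L(\theta^*)\bigr).$$
Q.E.D.

Part (a) covers both families in the corollaries of [1]. It also covers the skewed quartic loss, which is convex and which [1] treats numerically but not by its theorem.

Because (4) is uniform in the grid size, the result passes to continuous domains.

**Corollary 2.** Let $f:[0,1]^p\to[0,H]$ have a known modulus of continuity and a minimizer $u^*$ such that
$$f\bigl(u^*+(u-u^*)/q\bigr)\le\kappa f(u)+(1-\kappa)f(u^*)\qquad\text{for all }u\in[0,1]^p .$$
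Under the noise condition (ii), a $2\varepsilon$-optimal point can be found with probability at least $1-\delta$ within the bound (4), with $\ell=3+\log(H/\varepsilon)$. The bound does not depend on the modulus.

**Proof.** Put $\xi=(1-\kappa)\varepsilon/32$. Take a uniform grid with $N\ge H/\varepsilon$ points per side, so fine that $f$ varies by at most $\xi$ within one mesh width in the maximum norm. Let $\theta^*$ be a grid point nearest to $u^*$.

Replacing $u^*$ by $\theta^*$ raises the left side of the inequality by at most $\xi$ and does not lower the right side. Thus (1) holds on the grid, and Theorem 1 gives $f(\hat\theta)\le f(u^*)+\xi+\varepsilon$. Q.E.D.

The last corollary concerns systems that incur the loss while being tuned.

**Corollary 3.** Fix $p,q,\kappa,H$ and $\sigma$. Assume (i), (ii), and (1) with $\xi=0$ at a minimizer $\theta^*$. For each horizon $T$ there is a strategy whose measurement points $\theta_1,\dots,\theta_T$ satisfy
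$$E\sum_{i=1}^T\bigl(L(\theta_i)-L(\theta^*)\bigr)\le T^{1/2+o(1)},$$
uniformly in $X$ and $L$.

**Proof.** Run the algorithm with $\varepsilon=H/\sqrt T$ and $\delta=1/T$, stopping after $T$ measurements. If it finishes earlier, measure at $\hat\theta$ from then on.

Modify Step 3 as follows. At a sampled point $u=u_{t,j}$, take successive estimates with accuracies $\zeta=2^i\eta_t$, starting from the least $i$ with $\zeta\ge H$ and decreasing $i$ to zero. Stop as soon as an estimate differs from $\tau_t$ by more than $\zeta$, and use the last estimate to set $Z_{t,j}$. Divide the failure probability among these $O(\log T)$ stages. Then (8) still holds, so parts 3–5 and the invariants in part 6 remain valid.

Put $g=\max\{\eta_t,|L(u)-\tau_t|\}\le2H$. When the estimates are accurate, the last accuracy used is at least $g/4$. The point thus receives $O((\log T+\sigma^2/g^2)\log T)$ measurements.

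Since $\theta^*$ is a minimizer, $b_-\le L(\theta^*)\le b_+$. Also $e_t\ge e_n>\omega/4$. Therefore
$$L(u)-L(\theta^*)\le g+e_t+2\omega=O(g).$$
As $g$ is at least a constant times $\varepsilon$, each sampled point contributes $O(\sqrt T\log T)$ to the sum. By part 6, there are $T^{o(1)}$ sampled points.

The measurements at $\hat\theta$ contribute at most $T\varepsilon$. The failure event contributes at most $\delta TH=H$. Q.E.D.

## IV. Comparison with Local and Random Search

Let $X=\{0,\dots,N-1\}^p$. For $\theta\ne\theta^*$, let $2^{\nu(\theta)}$ be the largest power of two that divides every component of $\theta-\theta^*$. Define
$$L(\theta^*)=0,\qquad L(\theta)=2^{\nu(\theta)}/N .$$
This loss satisfies (1) with $q=2$, $\kappa=1/2$, $\xi=0$ and $H=1$. For $\varepsilon=1/(2N)$, the only $\varepsilon$-optimal point is $\theta^*$.

*Random search.* Blind random search needs order $N^p$ draws. Every point with $\nu(\theta)=0$ that is not adjacent to $\theta^*$ minimizes the loss over its $3^p$-point neighborhood. Nearest-neighbor random search that accepts only improvements never leaves such a point, even with exact values.

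*DSPSA.* Suppose that the unit cell $\theta^*+[2,3]^p$ lies in the domain. Its corner nearest to $\theta^*$ has loss $2/N$, and all its other corners have loss $1/N$. The mean difference vector of [1] on this cell is a negative multiple of $(1,\dots,1)$. The mean step therefore points away from $\theta^*$, and condition (v) fails.

*The present algorithm.* In fixed dimension and at fixed confidence, it finds $\theta^*$ from $N^{o(1)}$ exact values, or from $N^{2+o(1)}$ measurements of unit variance.

The last guarantee does not rely on the regular pattern of the example. Assign arbitrary values in $[0,1/N]$ to all points not congruent to $\theta^*$ modulo 2. Complete the loss by setting $L(\theta^*)=0$ and $L(\theta^*+2v)=2L(\theta^*+v)$. Condition (1) still holds, and the same number of measurements finds an $\varepsilon$-optimal point.

## V. Conclusion

In fixed dimension, one middle point inequality toward the minimizer permits optimization of a bounded loss from $\varepsilon^{-2-o(1)}$ noisy measurements on every rectangular grid. Convex level sets, informative local differences and the absence of local minima are not needed.

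Several limitations remain. We do not know whether the factor $\exp(Cp\ell/\log\ell)$ can be made polynomial in $\ell$ for fixed $p$. The constants are large, and the algorithm computes its entropies and scores by enumeration, so it is not a practical replacement for DSPSA. Finally, for fixed $q$ and $\kappa$, condition (1) does not contain condition (v) of [1], which places no lower bound on the rate of descent.
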